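# The Query Complexity of Free Energy in Dense Ising Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much of a dense Ising model must be read in order to estimate its free energy. The model has $n$ spins, couplings of size at most $\beta/n$ and fields of size at most $\beta$. The goal is to approximate $n^{-1}\log Z$ within $\epsilon$. Jain, Koehler and Mossel showed that a random submodel on $\tilde O((\beta/\epsilon)^8)$ spins suffices, leaving the right exponent open. We show that $\Theta(\beta^2/\epsilon^2)$ spins are necessary and sufficient, so reading an induced submodel costs order $\beta^4/\epsilon^4$ entries. Our main result is that far fewer entries are enough. We give a non-adaptive algorithm that reads $O(\beta^4\log^2\beta/\epsilon^2)$ entries, and we prove that every algorithm, even an adaptive one, needs $\Omega(\beta^4/\epsilon^2)$. We make no assumption on the signs or rank of the couplings, or on the number of phases.

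## 1 Introduction

Computing the normalizing constant of a Markov random field is a basic problem of probabilistic inference. Its logarithm, the *free energy*, is needed to evaluate likelihoods and compare models, and its derivatives give the moments of the model. For dense models, variational methods approximate it well [Ris16, BM17, JKR19], and graph limit theory shows that a sample of bounded size approximately determines it [BCL+12].

In this paper, we ask how large that sample must be. There are two natural costs: the number of spins that are inspected, and the number of parameters that are read. We determine the first up to a constant factor. We determine the second up to a factor that is polylogarithmic in the inverse temperature and independent of the accuracy.

**Dense Ising models.** Let $J\in\mathbb R^{n\times n}$ be symmetric with zero diagonal, and let $h\in\mathbb R^n$. The free energy per spin is
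$$f=\frac1n\log\sum_{\sigma\in\{\pm1\}^n}\exp\Big(\tfrac12\sigma^TJ\sigma+h^T\sigma\Big).$$

**Definition 1.1 (Query model).** The model is *$\beta$-bounded* if $|J_{xy}|\le\beta/n$ and $|h_x|\le\beta$ for all $x,y$. A *query* returns one entry $J_{xy}$ or $h_x$, and *touches* the spins that index it. An *$\epsilon$-estimator* is a randomized algorithm that, for every $\beta$-bounded model, returns $\hat f$ with $|\hat f-f|\le\epsilon$ with probability at least $2/3$.

**Sampling spins.** The standard estimator draws $k$ spins and returns the free energy of the rescaled induced submodel. Jain, Koehler and Mossel [JKM18] proved that $k=O(\delta^{-8}\log(1/\delta))$ gives error $O(\delta\beta)$ for $\beta\ge1$. They also proved a lower bound of order $\delta^{-1/2}$ for this estimator, so the correct power remained undetermined.

We show that the correct power is two. It follows that any estimator that reads all couplings among the spins it touches needs order $\beta^4/\epsilon^4$ queries. However, a different pattern of queries does much better.

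**Theorem 1.2 (Theorems 2.2 and 3.1, Informal).** *For large $\beta$ and small $\epsilon$, the optimal number of queries as $n\to\infty$ lies between $c\beta^4/\epsilon^2$ and $C\beta^4\log^2\beta/\epsilon^2$.*

At any fixed temperature, then, the free energy can be estimated at the same rate as the mean of a bounded random variable. This remains true at phase transitions and for frustrated models.

**Anchors and probes.** A submodel on $k$ spins errs by about $k^{-1/2}$ because its spins are not quite representative of the population. We use a small submodel, whose spins we call *anchors*, only to list candidate phases. We then evaluate each candidate on many other spins, each seen through a few couplings to the anchors. The error due to the anchors becomes quadratic, so about $1/\epsilon$ anchors suffice.

Our contributions are as follows.

**(1) Algorithm for Dense Ising Models.** Algorithm 1 is non-adaptive and makes $O(\beta^4\log^2\beta/\epsilon^2)$ queries (Theorem 2.2).

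**(2) Minimax Lower Bounds.** Every estimator makes $\Omega(\beta^4/\epsilon^2)$ queries (Theorem 3.1) and touches $\Omega(\beta^2/\epsilon^2)$ spins (Proposition 3.2).

**(3) Optimal Rate for Induced Submodels.** The estimator of [JKM18] converges at rate $k^{-1/2}$, with no bound on individual entries (Theorem 4.1).

| | Spins touched | Queries |
|---|---|---|
| Induced submodel [JKM18] | $\tilde O(\beta^8/\epsilon^8)$ | $\tilde O(\beta^{16}/\epsilon^{16})$ |
| Induced submodel, Theorem 4.1 | $O(\beta^2/\epsilon^2)$ | $O(\beta^4/\epsilon^4)$ |
| Algorithm 1 | $O(\beta^2/\epsilon^2+\beta^2\log\beta/\epsilon)$ | $O(\beta^4\log^2\beta/\epsilon^2)$ |
| Any estimator | $\Omega(\beta^2/\epsilon^2)$ | $\Omega(\beta^4/\epsilon^2)$ |

The Appendix contains all proofs.

### 1.1 Other Related Work

The zero-temperature version of our problem is the estimation of dense Max-Cut to error $\delta n^2$ [GGR98]. The sample size $\tilde O(\delta^{-4})$ of [AFKK03] was sharpened to $O(\delta^{-4})$ in [RV07, MS08], and recently to the optimal $O(\delta^{-2})$ in [BK26, BW26, He26]. For queries, [He26] shows that the exponent four is tight for non-adaptive algorithms and gives a cubic adaptive lower bound. These results concern ground states. At finite temperature, the analogue of $\delta^{-4}$ queries is $(\beta/\epsilon)^4$, and Theorem 2.2 improves on this whenever $\epsilon\ll1/\log\beta$.

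We use several existing ideas. Describing a global solution by its values on a sample goes back to [AKK99, GGR98]. Enumerating over a few large eigendirections appears in [BM17, KLR22]. Correcting a pilot estimate so that only a quadratic error remains is classical in functional estimation [BR88]. Our probes use antithetic multilevel Monte Carlo [BHR15, Gil15]. The lower bound builds on the sparse parity systems of [BOT02]. The proof of Theorem 4.1 adds one spin at a time, in the spirit of [MS08], and uses an entropy bound related to the mean-field inequalities of [Aug21].

**Notation.** All inner products are normalized: $\langle u,v\rangle=m^{-1}\sum_iu_iv_i$ on $\mathbb R^m$. Vector norms $\|u\|$, operator norms $\|L\|$ and adjoints $L^*$ refer to these inner products. We write $\|L\|_F$ for the Hilbert–Schmidt norm, which is the usual Frobenius norm for square matrices. Let $K(x,y)=nJ_{xy}$ and $\psi(t)=\log(2\cosh t)$. Scalar functions act on vectors entrywise, and $H$ denotes entropy in nats. The symbol $\lesssim$ hides absolute constants.

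## 2 Estimating Free Energy with Anchors and Probes

For $p\in[-1,1]^n$, define the mean-field functional by
$$\Phi(p)=\tfrac12\langle p,Jp\rangle+\mathcal H(p),\qquad \mathcal H(p)=\langle h,p\rangle+\frac1n\sum_xH\Big(\frac{1+p_x}2\Big).$$
For large $n$, the free energy is close to $f^*=\max_p\Phi(p)$ (Lemma A.1).

Draw anchors $y_1,\dots,y_k$ independently and uniformly from $[n]$. Let $R:\mathbb R^n\to\mathbb R^k$ be the restriction $(Ru)_i=u_{y_i}$. The matrix $A=RJR^*$ has entries $K(y_i,y_j)/k$. A vector $c\in\mathbb R^k$ of anchor weights produces the field $(JR^*c)_x=k^{-1}\sum_iK(x,y_i)c_i$ at every spin $x$. Put
$$\Lambda(c)=\frac1n\sum_x\psi\big(h_x+(JR^*c)_x\big),\qquad G(c)=\Lambda(c)-\tfrac12\langle c,Ac\rangle .$$
We score candidate phases by $G$. Its quadratic term is known once $A$ has been read. We estimate $\Lambda$ as follows.

**Definition 2.1 (Probes).** A *probe of degree $d$* draws $x\in[n]$ and $i_1,\dots,i_d\in[k]$ independently and uniformly. It reads $h_x$ and $K(x,y_{i_1}),\dots,K(x,y_{i_d})$. Let
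$$\hat g(c)=\frac1d\sum_{t=1}^dK(x,y_{i_t})c_{i_t}.$$
For even $d$, let $\hat g'(c)$ and $\hat g''(c)$ be the corresponding averages over the first and second halves of the indices. A probe at level $0$ returns the function $c\mapsto\psi(h_x+\hat g(c))$. A probe at a higher level returns
$$c\mapsto\psi(h_x+\hat g(c))-\tfrac12\psi(h_x+\hat g'(c))-\tfrac12\psi(h_x+\hat g''(c)).$$

The algorithm uses small absolute constants $\theta,c_0$ and a large absolute constant $C_0$.

---

**Algorithm 1: Free Energy Estimation for Dense Ising Models**

**Input:** $\beta$, $\epsilon$, and query access to $(J,h)$.

1. Set $\rho=\sqrt{c_0\epsilon}$ and $k=\lceil C_0\beta^2\log\beta/\rho^2\rceil$. Draw $k$ anchors and read $A$ and $Rh$.
2. For $0\le\ell\le\ell_*=\lceil\log_2(4/\rho^2)\rceil$, draw $N_\ell=\lceil C_0\beta^2\rho^{-4}2^{-3\ell/2}\rceil$ independent level-$\ell$ probes of degree $d_\ell=2^\ell\lceil\beta^2\log\beta\rceil$. Average the returned functions within each level, and let $\hat\Lambda$ be the sum of these averages.
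3. Let $\Pi$ project onto the eigenvectors of $A$ whose eigenvalues exceed $\theta$ in absolute value. Let $\mathcal B$ be the unit ball of its range. Fix a $(\rho/\beta)$-net $\mathcal N\subset\mathcal B$ of minimum size.
4. For each $w\in\mathcal N$, let $m(w)$ solve
$$m=\tanh\big(Rh+Aw+A(I-\Pi)m\big),$$
and set $a=w+(I-\Pi)m(w)$. Accept $a$ if both of the following hold:
   - (T1) $\|a-m(w)\|\le4\rho$.
   - (T2) $\hat\Lambda(a+s)-\hat\Lambda(a)-\langle s,Aa\rangle\ge-23\rho^2$ for every $s\in\rho\mathcal N$.
5. Return the largest value of $\hat\Lambda(a)-\frac12\langle a,Aa\rangle$ over accepted $a$, or $0$ if there are none.

---

Note that $m(w)=\tanh(Rh+Aa)$. Thus (T1) checks the mean-field equation on the anchors. Test (T2) checks that the population can reproduce the anchors' field along the large eigendirections, at a small cost in relative entropy.

**Theorem 2.2.** *Let $\beta\ge3$, $0<\epsilon\le1$ and $n\ge C\beta^2/\epsilon^3$, where $C$ is an absolute constant. Algorithm 1 is a non-adaptive $\epsilon$-estimator. It makes*
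$$O\big(\beta^4\log^2\beta/\epsilon^2\big)$$
*queries and touches $O(\beta^2/\epsilon^2+\beta^2\log\beta/\epsilon)$ spins.*

There is no logarithmic factor in $1/\epsilon$. A typical touched spin is involved in only $O(\beta^2\log\beta)$ queries, however small $\epsilon$ is. The rare probes of high degree remove the resulting bias.

The range of $\Pi$ has dimension $O(\beta^2)$. After one eigendecomposition, the algorithm therefore solves $(\beta/\epsilon)^{O(\beta^2)}$ contractive fixed-point equations and evaluates $\hat\Lambda$ at $(\beta/\epsilon)^{O(\beta^2)}$ points. For fixed $\beta$, these numbers are polynomial in $1/\epsilon$.

## 3 Minimax Lower Bounds

We now show that adaptivity can save at most a factor $O(\log^2\beta)$ over Algorithm 1.

**Theorem 3.1 (Lower Bound for Queries).** *There are absolute constants $\beta_0,\epsilon_0,c>0$ with the following property. For all $\beta\ge\beta_0$ and $0<\epsilon\le\epsilon_0$, there are arbitrarily large $n$ for which every $\epsilon$-estimator makes at least $c\beta^4/\epsilon^2$ queries in the worst case.*

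The hard model has $2^{\Theta(\beta^2)}$ phases that are tied by an exact symmetry. We perturb it using $\Theta(\beta^2)$ hidden bits, each of which takes about $\beta^2/\epsilon^2$ queries to learn. The free energy reveals whether the bits favor one of the phases. Deciding this requires learning a constant fraction of them.

**Proposition 3.2 (Lower Bound for Spins).** *Under the same conditions, every $\epsilon$-estimator touches at least $c\beta^2/\epsilon^2$ spins in the worst case. This holds even if $h=0$ and all couplings are nonnegative.*

## 4 Optimal Rates for Induced Submodels

Let $S$ be a uniformly random $k$-subset of $[n]$. Let $f_S$ be the free energy per spin of the model on $S$ with couplings $\frac nkJ_{xy}$ and fields $h_x$.

**Theorem 4.1.** *For every Ising model and every $2\le k\le n$,*
$$\mathbb E|f_S-f|\lesssim\frac{\|J\|_F+\|h\|}{\sqrt k}.$$

For $h=0$, error $\delta\|J\|_F$ thus needs only $O(\delta^{-2})$ spins. This replaces the $O(\delta^{-8}\log(1/\delta))$ of [JKM18] and removes their additional error terms. A $\beta$-bounded model has $\|J\|_F,\|h\|\le\beta$, so Proposition 3.2 shows that the rate is optimal.

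## 5 Conclusion

The free energy of a dense Ising model has vertex sample complexity $\Theta(\beta^2/\epsilon^2)$. Its query complexity is $\beta^4/\epsilon^2$ up to a factor $O(\log^2\beta)$. At a fixed low temperature, reading an induced submodel is therefore quadratically suboptimal.

We have not determined whether the factor $\log^2\beta$ is necessary. It would also be interesting to find the query complexity for higher-order interactions, where the spectral decomposition used here has no direct counterpart.

## A Proofs

### A.1 Preliminaries

We use symmetrization, the contraction principle, and the Hoeffding and Bernstein inequalities in their standard forms. We also need the following published results.

**Lemma A.1 ([JKR19]).** *Every Ising model satisfies $0\le f-f^*\lesssim(\|J\|_F^2/n)^{1/3}$.*

**Lemma A.2 ([RV07, Theorem 3.1], rescaled).** *Let $Y_1,\dots,Y_k$, $k\ge2$, be i.i.d. vectors in a Euclidean space with $\|Y_i\|\le M$. Let $\Sigma=\mathbb E\,Y_1\otimes Y_1$ and $\eta=M\sqrt{\log k/k}$. Then*
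$$\mathbb E\Big\|\frac1k\sum_iY_i\otimes Y_i-\Sigma\Big\|\lesssim\eta\|\Sigma\|^{1/2}+\eta^2.$$

In particular, suppose a fixed linear map $L$ into $\mathbb R^n$ satisfies $\|Lz\|_\infty\le M\|z\|$. Applying the lemma to its rows gives
$$\mathbb E\|RL\|^2\le2\|L\|^2+CM^2\log k/k.\tag{1}$$

**Lemma A.3 (Decoupling [PG99, Theorem 3.1.1]).** *Let $(y_i)$ be independent, and let $(y_i')$ be an independent copy. For integrable functions $F_{ij}$ with values in a separable Banach space,*
$$\mathbb E\Big\|\sum_{i\ne j}F_{ij}(y_i,y_j)\Big\|\lesssim\mathbb E\Big\|\sum_{i\ne j}F_{ij}(y_i,y_j')\Big\|.$$

For a random element $X$ of a normed space, write $\|X\|_{L^t}=(\mathbb E\|X\|^t)^{1/t}$.

**Lemma A.4 (Hanson–Wright [Ver18, Chapter 6]).** *Let $\xi,\xi'$ be independent and uniform in $\{\pm1\}^k$, and let $t\ge1$. A linear map $L$ on $\mathbb R^k$ satisfies*
$$\|L\xi\|_{L^t}\lesssim\frac{\|L\|_F+\sqrt t\|L\|}{\sqrt k},\qquad \|\langle\xi,L\xi'\rangle\|_{L^t}\lesssim\frac{\sqrt t\|L\|_F+t\|L\|}{k},$$
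*where the second bound is for maps into $\mathbb R^k$.*

The next lemma is a standard form of chaining.

**Lemma A.5.** *Suppose $(\mathcal T,d)$ has an $\eta$-net of size at most $(M/\eta)^r$ for every $\eta\le1$, where $r\ge1$ and $M\ge e$. Let $\varphi(t)=a_0+a_1\sqrt t+a_2t$ with $a_i\ge0$. Suppose a continuous process satisfies $\|X_w\|_{L^t}\le\varphi(t)$ and $\|X_w-X_{w'}\|_{L^t}\le d(w,w')\varphi(t)$ for all $t\ge1$. Then $\mathbb E\sup_w\|X_w\|\lesssim\varphi(r\log M)$.*

*Proof.* For $j\ge0$, take a $2^{-j}$-net with at most $e^{t_j}$ points, where $t_j=(j+1)r\log M$. Link each point to a nearest point of the preceding net. The expected maximum of at most $e^t$ variables is at most $e$ times their largest $L^t$ norm. Level $j$ therefore contributes $O(2^{-j}\varphi(t_j))=O(2^{-j}(j+1)\varphi(t_0))$. Sum over $j$. ∎

Below, $r\lesssim\beta^2$ and $M\lesssim\beta^5$. The bound is then $O(\varphi(t_*))$, where $t_*=\beta^2\log\beta$.

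### A.2 Proof of Theorem 2.2

We fix $\theta\le1/40$ in Lemma A.7. Later constants may depend on $\theta$, but not on $C_0$ or $c_0$. We take $c_0\le1/25$, so that $\rho\le1/5$.

Recall that $\psi'=\tanh$ and $|\psi'|,|\psi''|,|\psi'''|\le1$. Fix a maximizer $p^*$ of $\Phi$. Optimizing one coordinate at a time shows that $p^*=\tanh(h+Jp^*)$.

For $a\in\mathbb R^k$ and $p\in[-1,1]^n$, define
$$D_a(p)=\Lambda(a)-\mathcal H(p)-\langle p,JR^*a\rangle .$$
This is the average relative entropy between spins with means $p$ and spins with means $\tanh(h+JR^*a)$. Its minimum over $p$ is zero, and Pinsker's inequality gives
$$D_a(p)\ge\tfrac12\|p-\tanh(h+JR^*a)\|^2.\tag{2}$$
Expanding the definitions gives
$$G(a)=\Phi(p)+D_a(p)-\tfrac12\langle\zeta,J\zeta\rangle,\qquad\zeta=p-R^*a,\tag{3}$$
and
$$\Lambda(a+s)-\Lambda(a)-\langle s,Aa\rangle=\max_p\big\{\langle s,RJ(p-R^*a)\rangle-D_a(p)\big\}.\tag{4}$$
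The main task is to bound the quadratic remainder in (3) by $O(\rho^2)$, simultaneously for all approximate solutions of the mean-field equations.

#### A.2.1 Large and small eigenvalues

Let $\Pi_0$ project onto the eigenvectors of $J$ whose eigenvalues exceed $\theta$ in absolute value. Let $\mathcal B_0$ be the unit ball of its range, and put $B=J(I-\Pi_0)$. For $w\in\mathcal B_0$, define $q_w$ by
$$q_w=\tanh(h+Jw+Bq_w).$$
This family does not depend on the anchors.

**Lemma A.6.** *Both $\Pi_0$ and $\Pi$ have rank at most $\beta^2/\theta^2$. A vector $z$ in either range satisfies $\|z\|_\infty\le(\beta/\theta)\|z\|$. The vectors $q_w$ and $m(w)$ are well defined, and are $3\beta^2$-Lipschitz in $w$ from $\|\cdot\|$ to $\|\cdot\|_\infty$.*

*Proof.* We have $\|J\|_F\le\beta$, which gives the rank bound, and $\|Jz\|_\infty\le\beta\|z\|$. A vector $z$ in the range of $\Pi_0$ equals $Jz'$ with $\|z'\|\le\|z\|/\theta$. This gives the second claim.

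The equation for $q_w$ is a contraction with constant $\theta$. Hence its solution is unique, and $\|q_w-q_{w'}\|\le2\beta\|w-w'\|$. Substituting back,
$$\|q_w-q_{w'}\|_\infty\le\beta\big(\|w-w'\|+\|q_w-q_{w'}\|\big)\le3\beta^2\|w-w'\|.$$
The same argument applies to $A$. ∎

Let $\delta_x\in\mathbb R^n$ equal $n$ at $x$ and zero elsewhere. Then $\langle\delta_x,u\rangle=u_x$, $J\delta_x=K(\cdot,x)$ and $R^*a=k^{-1}\sum_ia_i\delta_{y_i}$.

Let $J^+$ be the pseudoinverse of $J\Pi_0$, so that $\|J^+\|\le1/\theta$. The identities $\Pi_0=J^+J$ and $B=(I-\Pi_0)J=J-JJ^+J$ give
$$\|\Pi_0\delta_x\|\le\beta/\theta,\qquad\|B\delta_x\|\le\beta,\qquad|\langle\delta_x,B\delta_y\rangle|\le2\beta^2/\theta.\tag{5}$$
Let $R'$ be the restriction to an independent copy of the anchors, and put $\kappa=1/40$.

**Lemma A.7.** *There is an absolute constant $\theta>0$ such that, for large enough $C_0$, the following hold with probability at least $0.95$:*

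*(a) $\|u\|\le2\|Ru\|$ for every $u$ in the range of $\Pi_0$.*

*(b) The operators $B$, $RB$, $BR^*$, $RBR^*$ and $A(I-\Pi)$ have norm at most $\kappa$.*

*Moreover, $\mathbb E\|R\Pi_0\|^2$, $\mathbb E\|RB\|^2$ and $\mathbb E\|RBR'^*\|^2$ are $O(1)$.*

*Proof.* In this proof, the constants $C$ do not depend on $\theta$. For any fixed $\theta$, increasing $C_0$ makes $\beta^2\log k/k$ as small as we wish.

Apply Lemma A.2 to $Y_i=\Pi_0\delta_{y_i}$, whose second moment is $\Pi_0$. This gives (a) with probability $0.99$. By (1) and (5),
$$\mathbb E\|R\Pi_0\|^2\le3,\qquad\mathbb E\|RB\|^2\le3\theta^2.$$

Next, $R'B\delta_x=R'J\delta_x-R'\Pi_0J\delta_x$ has norm at most $\beta(1+\|R'\Pi_0\|)$. Conditionally on $R'$, apply (1) to $L=BR'^*$ with this value of $M$. Taking expectations gives $\mathbb E\|RBR'^*\|^2\le7\theta^2$.

By (5), all entries of $RBR^*$ and $RBR'^*$ are at most $2\beta^2/(\theta k)\le\theta$ in absolute value. Remove the diagonal, apply Lemma A.3, and restore the diagonal. This gives $\mathbb E\|RBR^*\|\le C\theta$.

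Finally, $\|B\|,\|A(I-\Pi)\|\le\theta$ and $\|BR^*\|=\|RB\|$. For small enough $\theta$, Markov's inequality gives (b) with probability $0.96$. ∎

#### A.2.2 Concentration of the sampling error

Define $\nu_w=q_w-R^*Rq_w$ and $\nu^*=p^*-R^*Rp^*$.

**Lemma A.8.** *For large enough $C_0$, with probability at least $0.95$, we have $\|J\nu^*\|,\|RJ\nu^*\|\le\rho$ and, for all $w\in\mathcal B_0$,*
$$\|\Pi_0\nu_w\|,\ \|B\nu_w\|,\ \|RB\nu_w\|\le\rho,\qquad|\langle\nu_w,B\nu_w\rangle|\le\rho^2.$$

*Proof.* Each coordinate of $J\nu^*$ is an average of $k$ independent centered variables bounded by $2\beta$. Hence $\mathbb E\|J\nu^*\|^2\lesssim\beta^2/k$. For the $i$th coordinate of $RJ\nu^*$, condition on $y_i$ and separate its own term, which is at most $2\beta/k$. This gives $\mathbb E\|RJ\nu^*\|^2\lesssim\beta^2/k$.

For the uniform bounds, write $\nu_w=-k^{-1}\sum_jZ_w(y_j)$, where $Z_w(y)=q_w(y)\delta_y-q_w$ has mean zero. Both $RB\nu_w$ and $\langle\nu_w,B\nu_w\rangle$ are sums over pairs of anchors. By (5), the diagonal terms contribute $O(\beta^2/k)$ to either one, uniformly in $w$. Apply Lemma A.3 in the space of continuous functions of $w$. Up to a constant factor and this additive error, we may replace the two quantities by $RB\nu'_w$ and $\langle\nu_w,B\nu'_w\rangle$, where $\nu'_w$ is defined from $R'$.

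Let $Q_w=\mathrm{diag}(Rq_w)$ and $Q'_w=\mathrm{diag}(R'q_w)$. After symmetrizing in each sample, it remains to bound the suprema of
$$\|\Pi_0R^*Q_w\xi\|,\quad\|BR^*Q_w\xi\|,\quad\|RBR'^*Q'_w\xi'\|,\quad|\langle\xi,Q_wRBR'^*Q'_w\xi'\rangle|.$$
Each $L\in\{\Pi_0R^*,BR^*,RBR'^*\}$ satisfies $\mathbb E\|L\|\lesssim1$ by Lemma A.7, and $\mathbb E\|L\|_F^2\lesssim\beta^2$ by (5). The diagonal matrices have norm at most one and are $3\beta^2$-Lipschitz in $w$.

Condition on both samples, and apply Lemmas A.4 and A.5 with the metric $6\beta^2\|w-w'\|$. The first three expected suprema are
$$O\big((\beta+\sqrt{t_*})/\sqrt k\big)=O(\rho/\sqrt{C_0}).$$
The fourth is $O((\beta\sqrt{t_*}+t_*)/k)=O(\rho^2/C_0)$. Markov's inequality completes the proof. ∎

#### A.2.3 Control of the quadratic remainder

Assume the events of Lemmas A.7 and A.8. Write $J\zeta=J\Pi_0\zeta+B\zeta$ and apply Lemma A.7(a) to the first term. For every $\zeta\in\mathbb R^n$, this gives
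$$\|J\zeta\|\le2\|RJ\zeta\|+2\|RB\zeta\|+\|B\zeta\|.\tag{6}$$
Taking $\zeta=R^*b$,
$$\|JR^*b\|\le2\|Ab\|+3\kappa\|b\|.\tag{7}$$
In particular, $\|JR^*(I-\Pi)\|\le5\kappa$. Taking adjoints,
$$\|(I-\Pi)RJ\|\le5\kappa.\tag{8}$$

**Proposition A.9.** *Let $p\in[-1,1]^n$, $a\in\mathbb R^k$ and $\zeta=p-R^*a$. Suppose that*
$$\|p-\tanh(h+JR^*a)\|,\qquad\|a-\tanh(Rh+Aa)\|,\qquad\|\Pi RJ\zeta\|$$
*are all at most $28\rho$. Then $|\langle\zeta,J\zeta\rangle|\lesssim\rho^2$.*

*Proof.* Set $w=\Pi_0p$, $q=q_w$, $\nu=\nu_w$, $u=p-q$ and $b=Rq-a$. Then
$$\zeta=u+\nu+R^*b.$$
We first show that $X=\|u\|+\|b\|$ is $O(\rho)$. Lemmas A.7 and A.8 give
$$\|B\zeta\|,\ \|RB\zeta\|\le\kappa X+\rho.\tag{9}$$
Since $J\zeta=J(u+\Pi_0\nu)+B\nu+JR^*b$, inequality (8) gives
$$\|(I-\Pi)RJ\zeta\|\le5\kappa(\|u\|+\rho)+\rho+\kappa\|b\|.$$
Combine this with the third hypothesis, and then use (6) and (9):
$$\|RJ\zeta\|\le5\kappa X+O(\rho),\qquad\|J\zeta\|\le13\kappa X+O(\rho).\tag{10}$$

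The field that defines $q$ satisfies $(Jw+Bq)-JR^*a=J\zeta-Bu$. Since $\tanh$ is $1$-Lipschitz, the first two hypotheses imply
$$\|u\|\le28\rho+\|J\zeta\|+\kappa\|u\|,\qquad\|b\|\le28\rho+\|RJ\zeta\|+\kappa\|u\|.$$
Adding these gives $X\le20\kappa X+O(\rho)=X/2+O(\rho)$. Hence $X$ and all the norms in (9) and (10) are $O(\rho)$.

Finally,
$$\langle\zeta,J\zeta\rangle=\langle\zeta,J\Pi_0\zeta\rangle+\langle\nu,B\nu\rangle+\langle u,B(\zeta+\nu)\rangle+\langle b,RB(\zeta+\nu)\rangle .$$
The first term is at most $\|J\zeta\|^2/\theta$ in absolute value. The second is bounded by Lemma A.8. The last two are $O(\rho^2)$ by Cauchy–Schwarz. ∎

#### A.2.4 Control of the probe error

Condition on the anchors, and let
$$\mathcal C=\{m(w)+z:\ w,z\in\mathcal B\}.$$
By Lemma A.6, every $c\in\mathcal C$ satisfies $\|c\|\le2$ and $\|c\|_\infty\lesssim\beta$. Also, $\mathcal C$ has $\eta$-nets in $\|\cdot\|_\infty$ of size $(C\beta^2/\eta)^{O(\beta^2)}$ for $\eta\le1$.

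**Proposition A.10.** *For large enough $C_0$, $\sup_{c\in\mathcal C}|\hat\Lambda(c)-\Lambda(c)|\le\rho^2$ with probability at least $0.9$.*

*Proof.* Put $\gamma_\ell^2=\beta^2/d_\ell\le2^{-\ell}/\log\beta$. Given $x$, the terms $K(x,y_{i_t})c_{i_t}$ of a probe are independent. They have mean $(JR^*c)_x$, variance at most $4\beta^2$, and size at most $\beta\|c\|_\infty\lesssim\beta^2$.

*Bias.* The expectations of the levels telescope to $\mathbb E\psi(h_x+\hat g(c))$ at degree $d_{\ell_*}$. Since $|\psi''|\le1$, the bias is at most $2\gamma_{\ell_*}^2\le\rho^2/2$.

*Level zero.* Index the probes by $j$. By symmetrization and contraction, the expected uniform deviation is at most a constant times
$$\frac{\beta}{\sqrt{N_0}}+\mathbb E\sup_{c\in\mathcal C}\Big|\frac1{N_0}\sum_j\xi_j\hat g_j(c)\Big|.$$
The first term accounts for $\psi(h_x)$. Split $\hat g_j(c)$ into its conditional mean $\langle c,RJ\delta_{x_j}\rangle$ and its centered part.

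Since $\|RJ\delta_x\|\le\beta$, the means contribute at most $2\beta/\sqrt{N_0}$, by Cauchy–Schwarz. Given the $x_j$ and $\xi_j$, the centered parts form an average of $N_0d_0$ independent terms. Bernstein's inequality bounds its $L^t$ norm by
$$O\big(\gamma_0\sqrt{t/N_0}+\gamma_0^2t/N_0\big).$$
By Hoeffding's inequality, its increments obey the same bound multiplied by $\|c-c'\|_\infty$. Apply Lemma A.5 and use $\gamma_0^2t_*\le\beta^2$. The expected uniform deviation at level zero is $O(\beta/\sqrt{N_0})=O(\rho^2/\sqrt{C_0})$.

*Higher levels.* Write $\gamma=\gamma_\ell$ and $v(c)=(\hat g'(c)-\hat g''(c))/2$. A probe returns $Y(c)=F(h_x+\hat g(c),v(c))$, where
$$F(u,v)=\psi(u)-\tfrac12\psi(u+v)-\tfrac12\psi(u-v).$$
The derivative bounds on $\psi$ give
$$|F|\le\min(v^2,|v|),\qquad|\partial_uF|\le v^2,\qquad|\partial_vF|\le|v|.$$
Bernstein's inequality gives $\|v(c)\|_{L^t}\lesssim\gamma\sqrt t+\gamma^2t$. Use $|F|\le v^2$ when $\gamma^2t\le1$, and $|F|\le|v|$ otherwise. In both cases,
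$$\|Y(c)\|_{L^t}\lesssim\gamma^2t.$$

For increments, we have
$$|Y(c)-Y(c')|\le v(c)^2\,\beta\|c-c'\|_\infty+\big(|v(c)|+|v(c')|\big)\,|v(c-c')|.$$
Hoeffding's inequality gives $\|v(z)\|_{L^t}\lesssim\gamma\sqrt t\|z\|_\infty$ for every $z$. Hence
$$\|Y(c)-Y(c')\|_{L^t}\lesssim\beta^3\|c-c'\|_\infty\,\gamma^2t.$$

Now apply Bernstein's inequality for sub-exponential variables to the $N_\ell$ probes, followed by Lemma A.5 with the metric $\beta^3\|\cdot\|_\infty$. The expected uniform deviation at level $\ell$ is at most a constant times
$$\gamma_\ell^2\Big(\sqrt{t_*/N_\ell}+t_*/N_\ell\Big)\le C_0^{-1/2}\big(2^{-\ell/4}\rho^2+2^{\ell/2}\rho^4\big).$$
Since $2^{\ell_*/2}\lesssim1/\rho$, these bounds sum to $O(\rho^2/\sqrt{C_0})$. Markov's inequality finishes the proof. ∎

#### A.2.5 Overall error

*Proof of Theorem 2.2.* The events of Lemmas A.7 and A.8 and Proposition A.10 hold together with probability at least $0.8$. Assume that they hold.

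The vector $a-m(w)=w-\Pi m(w)$ lies in the range of $\Pi$. If $a$ passes (T1), then $a+s\in\mathcal C$ for all $s\in\rho\mathcal B$, because $5\rho\le1$. So $\hat\Lambda$ is accurate to $\rho^2$ at all these points.

*No accepted score is too large.* Let $a$ be accepted. The left side of (4) is $3\beta$-Lipschitz in $s$, and $\rho\mathcal N$ is a $(\rho^2/\beta)$-net of $\rho\mathcal B$. By (T2), that left side is therefore at least $-28\rho^2$ on all of $\rho\mathcal B$.

The expression in braces in (4) is linear in $s$ and concave in $p$. By the minimax theorem, some $p$ satisfies
$$D_a(p)+\rho\,\|\Pi RJ(p-R^*a)\|\le28\rho^2.$$
Together with (2) and (T1), this verifies the hypotheses of Proposition A.9. Identity (3) now gives $G(a)\le f^*+O(\rho^2)$.

*Some accepted score is large enough.* Put $a^*=Rp^*$, so that
$$a^*=\tanh(Rh+Aa^*+RJ\nu^*).$$
Choose $w\in\mathcal N$ with $\|w-\Pi a^*\|\le\rho/\beta$, and let $m=m(w)$ and $a$ be as in the algorithm. Comparing the equations for $m$ and $a^*$ gives $\|m-a^*\|\le2\rho+\theta\|m-a^*\|$. Hence $\|m-a^*\|\le3\rho$. Consequently $\|w-\Pi m\|\le4\rho$, which is (T1).

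Since $a-a^*=(w-\Pi a^*)+(I-\Pi)(m-a^*)$, we have $\|a-a^*\|\le4\rho$ and $\|A(a-a^*)\|\le2\rho$. Let $\zeta=p^*-R^*a=\nu^*-R^*(a-a^*)$. Lemma A.8 and (7) give
$$\|RJ\zeta\|\le3\rho,\qquad\|J\zeta\|\le6\rho.$$

The quantity $D_a(p^*)$ is the average remainder in the first-order expansion of $\psi(h+JR^*a)$ about $h+Jp^*$. It is thus at most $\frac12\|J\zeta\|^2\le18\rho^2$. Taking $p=p^*$ in (4) shows that the left side of (4) is at least $-21\rho^2$ on $\rho\mathcal B$. So $a$ passes (T2).

We also have $\|p^*-\tanh(h+JR^*a)\|\le\|J\zeta\|$. Therefore Proposition A.9 applies to $(p^*,a)$, and (3) gives $G(a)\ge f^*-O(\rho^2)$.

*Conclusion.* The output is within $O(\rho^2)$ of $f^*$, and this is at most $\epsilon/2$ for small enough $c_0$. Lemma A.1 gives $|f-f^*|\le\epsilon/2$. All queries are chosen before any answer is seen. Their number is at most
$$k^2+k+\sum_\ell N_\ell(d_\ell+1)\lesssim\frac{\beta^4\log^2\beta}{\epsilon^2}+\frac{\beta^4\log\beta}{\epsilon^2}\sum_{\ell\ge0}2^{-\ell/2}.$$
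The number of spins touched is at most $k+\sum_\ell N_\ell$. ∎

### A.3 Proof of Theorem 3.1

#### A.3.1 A sparse parity system

Take three groups of $d$ variables and $M=1000d$ clauses, each containing one variable from each group. For $u\in[-1,1]^{3d}$, let $u_c\in[-1,1]^3$ be its restriction to clause $c$. Put $\chi(\tau)=\tau_1\tau_2\tau_3$.

We compare two laws for $z\in\{\pm1\}^M$. Under the *null* law, $z$ is uniform. Under the *planted* law, $z_c=\chi(u^*_c)$ for a uniform $u^*\in\{\pm1\}^{3d}$.

**Lemma A.11.** *For an absolute constant $\eta>0$, the clauses can be chosen so that any set of at most $\eta d$ coordinates of a planted $z$ is uniformly distributed. Under the null law, with probability at least $1-e^{-2d}$,*
$$\max_{u\in\{\pm1\}^{3d}}\frac1M\sum_cz_c\chi(u_c)\le0.1.\tag{11}$$

*Proof.* Choose the clauses independently and uniformly. A given set of $\ell$ clauses sums to zero over $\mathbb F_2$ only if its variables pair up in each group. This has probability at most $(\ell/d)^{3\ell/2}$. For small $\eta$,
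$$\sum_{1\le\ell\le\eta d}(eM/\ell)^\ell(\ell/d)^{3\ell/2}\le\sum_{\ell\ge1}(1000e\sqrt\eta)^\ell<1.$$
So for some choice, every set of at most $\eta d$ clauses is linearly independent. This proves the first claim. By Hoeffding's inequality, (11) fails with probability at most $2^{3d}e^{-5d}$. ∎

#### A.3.2 A model with many tied phases

Let $T$ be a large absolute constant, and let $d$ be the largest integer with $96T\sqrt M\le\beta$. Then $d\asymp\beta^2$. Take $n$ large and suitably divisible, and split the spins into four equal parts. For $p\in[-1,1]^n$, we name the averages of $p$ over blocks as follows.

- *Variable spins.* A variable $i$ that occurs in $\deg(i)$ clauses has a block of $n\deg(i)/(12M)$ spins, with average $u_i$. Unused variables are ignored.
- *Gate spins.* Each pair $e=(c,\tau)$ with $\tau\in\{\pm1\}^3$ has a block of $n/(32M)$ spins, with average $s_e$.
- *Hidden spins.* These form equal blocks indexed by $\omega\in\{\pm1\}^{8M}$.
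- *Reference spins.* These have external field $T$ and average $r$.

For $e=(c,\tau)$, put $v_e=s_e+\tau\cdot u_c-2$, where the dot product is unnormalized. Choose the fields of the hidden spins, and their couplings to variable and gate spins, so that
$$h_x+(Jp)_x=\frac T{\sqrt M}\sum_e\omega_ev_e\qquad\text{for $x$ in hidden block $\omega$}.$$
This requires $|h_x|\le16T\sqrt M$, $|K|=32T\sqrt M$ toward gate spins, and $|K|\le96T\sqrt M$ toward variable spins. All other fields and couplings are zero, so the model is $\beta$-bounded. Call its mean-field functional $\Phi_0$, with maximum $f_0$.

For any $\xi\in\{\pm1\}^{3d}$, the model is invariant under the following map. Multiply the spins of variable $i$ by $\xi_i$, move gate block $(c,\tau)$ to $(c,\tau\xi_c)$ with the product taken entrywise, and permute the hidden blocks correspondingly.

Define the output of clause $c$ to be $o_c=\frac12\sum_\tau\chi(\tau)s_{(c,\tau)}$, so that $|o_c|\le4$.

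**Lemma A.12.** *Let $T$ and $d$ exceed suitable absolute constants, and suppose $\Phi_0(p)\ge f_0-1$. Then $r\ge0.9$. Moreover, every sign vector $\hat u$ with $\hat u_iu_i\ge0$ for all $i$ satisfies*
$$\frac1M\sum_c|o_c-\chi(\hat u_c)|\le0.1.$$

*Proof.* Consider $V_c=\sum_\tau v_{(c,\tau)}^2$ as a function on $[-1,1]^{11}$. It is strictly convex in each coordinate, so its maximizers are vertices. At a vertex, $\tau\cdot u_c-2$ takes the values $1,-1,-3,-5$ with multiplicities $1,3,3,1$. The maximum is therefore $4+12+48+36=100$.

This maximum is attained exactly at the eight *ideal* points, where $u_c\in\{\pm1\}^3$, $s_{(c,u_c)}=1$, and the other seven gates equal $-1$. At an ideal point, $o_c=\chi(u_c)$.

Let $\bar V=M^{-1}\sum_cV_c$. Since $|v_e|\le6$, the Berry–Esseen theorem in Wasserstein distance gives
$$\mathbb E_\omega\Big|\sum_e\omega_ev_e\Big|=\sqrt{2M\bar V/\pi}+O(1).$$
Each spin has entropy between $0$ and $\log2$. Optimizing the hidden spins therefore gives
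$$\Phi_0(p)\le\frac T4\Big(\sqrt{2\bar V/\pi}+r+O(M^{-1/2})\Big)+\log2.$$
An ideal configuration with $r=1$ gives
$$f_0\ge\frac T4\Big(\sqrt{200/\pi}+1-O(M^{-1/2})\Big).$$
Hence $100-\bar V$ and $1-r$ are both $O(T^{-1}+M^{-1/2})$.

By compactness, there is an absolute $c_1>0$ such that $V_c\ge100-c_1$ implies $|o_c-\chi(\hat u_c)|\le0.05$. For large $T$ and $M$, this covers at least $99\%$ of the clauses. On the others, the difference is at most $5$. ∎

Set $\alpha=500\epsilon$, and take $\epsilon_0\le1/500$. Add the coupling $K=\alpha z_c\chi(\tau)$ between every spin of gate block $(c,\tau)$ and every reference spin. The functional becomes
$$\Phi_z(p)=\Phi_0(p)+\frac{\alpha r}{64}\cdot\frac1M\sum_cz_co_c .$$

Suppose that $z$ is planted. By the symmetry, some maximizer of $\Phi_0$ admits $\hat u=u^*$. Lemma A.12 then gives
$$\max\Phi_z\ge f_0+0.81\alpha/64>f_0+6\epsilon.\tag{12}$$

Suppose instead that (11) holds. The added term is at most $\alpha/16$ in absolute value, so Lemma A.12 applies to every maximizer of $\Phi_z$. Thus
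$$\max\Phi_z\le f_0+0.2\alpha/64<f_0+2\epsilon.\tag{13}$$

#### A.3.3 Hiding the perturbation

For each gate–reference pair, replace its value of $K$ by an independent variable in $\{\pm\beta\}$ with the same mean. By Hoeffding's inequality and a union bound over $\sigma\in\{\pm1\}^n$, this changes $f$ by $O(\beta/\sqrt n)$ with probability tending to one. By Lemma A.1, $|f-\max\Phi_z|\le\epsilon$ with probability tending to one as $n\to\infty$.

In view of (12) and (13), comparing the output of an $\epsilon$-estimator with $f_0+4\epsilon$ identifies the law of $z$ with probability at least $0.65$ under each law.

Only gate–reference entries depend on $z$. Up to a known factor, each new query for clause $c$ returns an independent sign with mean $z_c\alpha/\beta$. By Pinsker's inequality, the laws of the first $N$ such signs under $z_c=1$ and $z_c=-1$ have total variation distance $\Delta\lesssim\alpha\sqrt N/\beta$. For large $\beta_0$, we can choose an integer $N\asymp\beta^2/\alpha^2$ such that $M\Delta\le\eta d/200$.

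Write these two laws as $(1-\Delta)P_0+\Delta P_\pm$. Independently declare each clause *exposed* with probability $\Delta$. We can simulate the algorithm while reading $z_c$ only if $c$ is exposed or receives more than $N$ distinct queries. Indeed, the first $N$ answers for an unexposed clause can be drawn from $P_0$.

The exposed set is independent of $z$, and has size at most $\eta d/2$ with probability at least $0.99$. Suppose the algorithm makes at most $N\eta d/2$ queries. On this event, the simulation is a randomized decision tree of depth at most $\eta d$ in $z$. By Lemma A.11, each of its leaves has the same probability under both laws.

The two output distributions are therefore within $0.01$ in total variation, a contradiction. So the algorithm makes more than $N\eta d/2\gtrsim\beta^4/\epsilon^2$ queries. ∎

### A.4 Proof of Proposition 3.2

Mark each spin independently with probability $t$. Let $J_{xy}=\beta/n$ for distinct marked spins, and set all other parameters to zero. This is a Curie–Weiss model together with free spins. As $n\to\infty$, its free energy converges in probability to $\log2+tW(t)$, where
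$$W(t)=\max_{m\in[-1,1]}\Big\{\frac{\beta tm^2}2+H\Big(\frac{1+m}2\Big)-\log2\Big\}.$$
The function $W$ is nondecreasing, and $W(1/2)\ge\beta/4-\log2\ge\beta/8$ for $\beta\ge6$. The limits at $t=1/2$ and $t=1/2+32\epsilon/\beta$ therefore differ by at least $4\epsilon$.

An algorithm that touches $k$ spins can be simulated from $k$ independent marks. By Pinsker's inequality, distinguishing these two values of $t$ requires $k\gtrsim\beta^2/\epsilon^2$. ∎

### A.5 Proof of Theorem 4.1

In this section, $y_1,\dots,y_n$ is a uniformly random ordering of $[n]$, and $S=\{y_1,\dots,y_k\}$. Write $K_{ij}=K(y_i,y_j)$ and $b^2=\mathbb EK_{12}^2\le2\|J\|_F^2$. For a law $\mu$ on $\{\pm1\}^k$, define
$$U(\mu)=\mathbb E_\mu\frac{\sum_{i\ne j}K_{ij}\sigma_i\sigma_j}{k(k-1)},\qquad V(\mu)=\frac{H(\mu)+\mathbb E_\mu\sum_ih_{y_i}\sigma_i}{k},$$
and let $\phi_k=\max_\mu\{\frac12U(\mu)+V(\mu)\}$.

By the Gibbs variational principle, $\mathbb E|\phi_k-f_S|\le b/k$ and $|\phi_n-f|\le b/n$. It therefore suffices to compare $\phi_k$ with $\phi_n$. Restricting the maximizer for $\phi_n$ to $S$ and applying Han's entropy inequality gives $\mathbb E\phi_k\ge\phi_n$. We next bound $\mathbb E\phi_k$ from above.

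*Adding one spin.* Let $\mu$ attain $\phi_k$, and put
$$g_\sigma(x)=\frac1k\sum_{j\le k}K(x,y_j)\sigma_j,\qquad\Gamma(x)=\mathbb E_\mu\psi(h_x+g_\sigma(x)).$$
Extend $\mu$ by giving the spin at $x=y_{k+1}$ the conditional mean $\tanh(h_x+g_\sigma(x))$. This yields
$$(k+1)\phi_{k+1}\ge\tfrac{k-1}2U(\mu)+kV(\mu)+\Gamma(y_{k+1}).$$
Equivalently,
$$\phi_{k+1}\ge\phi_k+\frac{\Gamma(y_{k+1})-U(\mu)-V(\mu)}{k+1}.\tag{14}$$

*Spins inside the sample.* Order $[k]$ by a fresh uniform permutation. Let $\tilde g_i$ be the average of $K_{ij}\sigma_j$ over the predecessors $j$ of $i$, or zero if there are none. Let $\bar g_i$ be the average over all $j\ne i$. Since $\tilde g_i$ depends only on the preceding spins,
$$H(\sigma_i\mid\text{preceding spins})+\mathbb E_\mu\sigma_i(h_{y_i}+\tilde g_i)\le\mathbb E_\mu\psi(h_{y_i}+\tilde g_i).$$

Let $b_i^2$ be the average of $K_{ij}^2$ over $j\ne i$. For fixed $\sigma$, given that $i$ has $t$ predecessors, the mean of $|\tilde g_i-\bar g_i|$ is at most $b_i/\sqrt{\max(t,1)}$. Averaging over $t$ gives $O(b_i/\sqrt k)$. Also, $|\bar g_i-g_\sigma(y_i)|\le b_i/k$. Sum the entropy inequalities and use the chain rule:
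$$\mathbb E[U(\mu)+V(\mu)]\le\mathbb E\Gamma(y_1)+O(b/\sqrt k).\tag{15}$$

*Spins outside the sample.* Let $m=\min(k,n-k)$, and consider
$$\mathcal G=\Big\{\frac1k\sum_{j\le k+m}t_jK(\cdot,y_j):\ t\in[-1,1]^{k+m}\Big\}.$$
This class contains every $g_\sigma$. It is unchanged by swapping $y_i$ with $y_{k+i}$ for $i\le m$. Exchangeability, random swaps and contraction therefore give
$$\begin{aligned}
\mathbb E[\Gamma(y_1)-\Gamma(y_{k+1})]
&\le\mathbb E\sup_{g\in\mathcal G}\frac1m\sum_{i\le m}\big[\psi(h_{y_i}+g(y_i))-\psi(h_{y_{k+i}}+g(y_{k+i}))\big]\\
&\le2\,\mathbb E\sup_{g\in\mathcal G}\frac1m\sum_{i\le m}\xi_ig(y_i)\\
&=\frac2{mk}\sum_{j\le k+m}\mathbb E\Big|\sum_{i\le m}\xi_iK_{ij}\Big|\le\frac{4b}{\sqrt m}.
\end{aligned}$$
Combining this with (14) and (15), and summing over sample sizes,
$$0\le\mathbb E\phi_k-\phi_n\lesssim\sum_{j=k}^{n-1}\frac b{j\sqrt{\min(j,n-j)}}\lesssim\frac b{\sqrt k}.$$

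*Fluctuations.* There is nothing more to prove if $k=n$. Otherwise, swap a uniform $y\in S$ for a uniform $y'\notin S$. This changes $\phi_k$ by at most
$$\frac1k\Big(|h_y|+|h_{y'}|+\frac1{k-1}\sum_{x\in S\setminus\{y\}}\big(|K(y,x)|+|K(y',x)|\big)\Big).$$
The mean square of this quantity is $O((b^2+\|h\|^2)/k^2)$. The swap chain has spectral gap $n/(k(n-k))\ge1/k$ [DS87]. Its Poincaré inequality gives
$$\mathrm{Var}(\phi_k)\lesssim\frac{b^2+\|h\|^2}{k}.$$
Together with the bound on the mean, this proves the theorem. ∎
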